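\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exam}[thm]{Example}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\allowdisplaybreaks

\begin{document}

\title{Failure of adapted controllability to trajectories for genuinely nonlinear reaction-diffusion systems with nondegenerate additive Gaussian noise}
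\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reaction-diffusion systems with additive Gaussian noise and adapted controls acting outside a connected open set $D$. The stochastic convolution is assumed to be H\"older continuous, with a Cameron--Martin space containing the test functions on $(0,\infty)\times D$. The noise may be white or fractional in time. For a scalar equation with a real-analytic nonlinearity, we prove that exact controllability to a global uncontrolled trajectory holds if and only if the nonlinearity is affine. Otherwise, a state that initially differs from the target on $D$ almost surely never meets it, even if the control has no finite moment. This negative statement extends to systems under a finite-type condition on the nonlinearity. For polynomial nonlinearities of this type, we obtain a Harnack inequality, valid with high probability, for the difference of two bounded adapted solutions. It needs no sign condition and no boundary condition. Under bounds that are uniform in time, it also limits the mean exponential rate at which any adapted control can approach the target.
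\end{abstract}

\section{Introduction}

This paper asks whether a semilinear parabolic equation with additive noise can be steered onto one of its own trajectories by a control that does not know the future of the noise. Such equations are the motivating example in the work of Qiu and Yang \cite[Example 1.1]{QY} on infinite-dimensional control systems with random coefficients. Without noise, the answer is positive for globally Lipschitz nonlinearities. We show that a nondegenerate Gaussian noise, however weak, makes it negative for genuinely nonlinear equations.

Let $\cO\subset\bR^d$ be a bounded smooth domain and $\cO_0\subset\cO$ a nonempty open set. Throughout, $D$ is a nonempty connected open subset of $\cO\setminus\overline{\cO_0}$, which may be an arbitrarily small ball. Consider the $\bR^m$-valued system
\begin{equation}\label{state}
\left\{
\begin{aligned}
&dX=\big(\Delta X+F(X)+1_{\cO_0}\theta\big)\,dt+d\eta\quad\text{in }\cO,\\
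&X=0\ \text{ on }\partial\cO,\qquad X(0)=\xi\in L^2(\cO;\bR^m),
\end{aligned}
\right.
\end{equation}
where $\eta$ is a Gaussian noise and $\theta$ is an adapted control. Let $Z$ be the stochastic convolution, that is, the solution of \eqref{state} with $F=0$, $\theta=0$ and $\xi=0$. We understand \eqref{state} as the equation with random coefficients
\begin{equation}\label{random}
(\partial_t-\Delta)(X-Z)=F(X)+1_{\cO_0}\theta .
\end{equation}
The target $\bar X$ solves \eqref{state} for all times with the same noise, with $\theta=0$ and with initial value $\bar\xi$. Given $T>0$ and a class $\cU$ of adapted controls, the tracking problem has the value
\begin{equation}\label{value}
V(\xi)=\inf_{\theta\in\cU}E\,\|X(T)-\bar X(T)\|_{L^2(\cO)}.
\end{equation}
Under boundedness and Lipschitz assumptions, Qiu and Yang characterize value functions of problems of this form by a stochastic path-dependent Hamilton--Jacobi equation. That characterization does not say whether the target can be reached, or where $V$ vanishes. The following models are covered by our results.

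\begin{exam}\label{example}
Let $(\lambda_j,e_j)$ be the Dirichlet eigenpairs of $-\Delta$, and let $\beta_j$ be independent $\bR^m$-valued fractional Brownian motions with Hurst index $H\in(0,1)$. Put
\[
\eta(t)=\sum_j\lambda_j^{-\gamma/2}\beta_j(t)e_j,\qquad \gamma+2H>d/2 .
\]
The case $d=1$, $\gamma=0$, $H=1/2$ is space-time white noise. One may take the Allen--Cahn nonlinearity $F(u)=u-u^3$, the sine-Gordon nonlinearity $F(u)=\sin u$, or the Ginzburg--Landau system $F(u)=u-|u|^2u$.
\end{exam}

We use two assumptions, stated in Section 2. Assumption $(\cA1)$ says that $Z$ is H\"older continuous and that test functions on $(0,\infty)\times D$ are Cameron--Martin directions of $Z$. Assumption $(\cA2)$ is a finite-type condition on $F$; for a real-analytic scalar $F$ it means that $F$ is not affine. Under these assumptions, two adapted solutions in $D$ that agree at one time on a small ball have almost surely agreed on all of $D$ at all earlier times (Theorem \ref{thm-bu}). Nothing is required of them on $\partial D$. It follows that, under $(\cA1)$, a scalar equation with real-analytic $F$ is controllable to $\bar X$ if and only if $F$ is affine (Theorem \ref{thm-main}).

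The quantitative statement behind this is a Harnack inequality for $X-\bar X$, with probability bounds that do not depend on the control (Theorem \ref{thm-harnack} and Corollary \ref{cor-poly}). For dissipative scalar polynomials, bounded data and bounded controls, it gives $V(\xi)>0$ whenever $\xi\ne\bar\xi$ on $D$ (Theorem \ref{thm-value}). For polynomial $F$, and under bounds that are uniform in time, it rules out synchronization at arbitrarily high exponential rates (Theorem \ref{thm-rate}). We do not treat noises that violate $(\cA1)$, such as those of finite rank, or drifts that depend on the gradient or on the past of the state.

Null controllability of the heat equation is due to Lebeau and Robbiano \cite{LR} and Fursikov and Imanuvilov \cite{FI}. For semilinear equations see \cite{FCZ,FI}. For a scalar globally Lipschitz $F$, these results steer $X$ onto $\bar X$ for each fixed realization of the noise, but the control uses the future of $\bar X$. Riccati feedbacks that stabilize a nonstationary trajectory at a prescribed rate, as in \cite{BRS}, also use its future. The theory of adapted controls has concentrated on noise that depends on the state \cite{BRT}. With a second control acting in the diffusion on the whole domain, null controllability was proved in \cite{TZ} for linear equations and in \cite{HLP} for semilinear ones. With one control there are positive results for noise coefficients that are constant \cite{Lu} or analytic \cite{LW} in space; see also \cite{HP} on spatially dependent and nonlinear noise coefficients.

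The closest earlier work is that of Huang and Liu \cite{HL}. They disprove the one-control conjecture of L\"u and Zhang \cite[\S12.2]{LZ} by a linear equation in one space dimension with a suitable smooth multiplicative noise. In our setting the noise is additive and cancels from the equation for $X-\bar X$ when $F$ is linear. The obstruction comes from the nonlinearity and needs no specially constructed coefficient. It holds in every dimension and with probability one.

Three difficulties have to be overcome. First, the equation is nonlinear and the controls have no moments, so duality with a backward stochastic equation is unavailable. We argue instead at a point where a smooth function touches $\log|X-\bar X|$ from above, as in the theory of viscosity solutions. Fast decay after such a point requires an exponentially precise cancellation. Second, the control could produce this cancellation by reacting to the noise. We work in cells so short in time that the reaction cannot arrive, and show that a single Gaussian coordinate of the noise makes the cancellation very unlikely. Third, the first-order effect of the noise may vanish, for instance at inflection points of $F$. Higher derivatives in the Gaussian coordinate and a sublevel set estimate \cite{CCW} deal with this. The general idea that noise prevents fast decay by feeding slowly decaying modes appears in the work of Hairer and Rosati \cite{HR} and of Hairer, Punshon-Smith, Rosati and Yoo \cite{HPRY} on uncontrolled linear equations.

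Section 2 gives the assumptions and the notion of solution. Section 3 proves the Harnack inequality, and Section 4 applies it to the control problem. The appendix contains the proofs of three elementary lemmas and the verification of Example \ref{example}.

\section{Preliminaries and definition of solutions}

\subsection{Preliminaries}

We write $|\cdot|$ for Euclidean norms and for operator norms of multilinear maps, and $\|F\|_{C^k}=\max_{0\le j\le k}\sup|D^jF|$. A \emph{cylinder} is a set $Q=I\times D'$ whose closure is compact in $(0,\infty)\times D$, where $I$ is an open interval and $D'$ is open and connected.

On a complete probability space $(\Omega,\sF,\bP)$, let $Z$ be a centered $\bR^m$-valued Gaussian field with continuous paths on $[0,\infty)\times\overline\cO$, vanishing at $t=0$ and on $\partial\cO$. Let $\sG$ be a $\sigma$-algebra independent of $Z$, which the controller may use for randomization. The filtration $(\sF_t)_{t\ge0}$ is the usual augmentation of $\sG\vee\sigma(Z(s):s\le t)$.

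The Cameron--Martin space $\bK$ consists of the functions $\phi(t,x)=E[\zeta Z(t,x)]$, where $\zeta$ lies in the closed linear span in $L^2(\Omega)$ of the components of $Z$. Its norm is $\|\phi\|_{\bK}=\|\zeta\|_{L^2(\Omega)}$. Our assumption on the noise is the following.

\medskip
$(\cA1)$
\begin{enumerate}[label=(\roman*)]
\item For some $\alpha\in(0,1/2]$, the field $Z$ is a.s.\ $\alpha$-H\"older continuous on compact subsets of $(0,\infty)\times D$.
\item Every $\phi\in C_c^\infty((0,\infty)\times D;\bR^m)$, extended by zero, belongs to $\bK$.
\end{enumerate}

Convergence in $\bK$ implies pointwise convergence. The closed graph theorem and Fernique's theorem \cite{Bog} therefore give, for each cylinder $Q$, constants $\nu$ and $C_Q$ such that
\begin{equation}\label{noise}
\|\phi\|_{\bK}\le C_Q\|\phi\|_{C^\nu},\qquad
\bP\big(\|Z\|_{C^\alpha(\overline Q)}>L\big)\le C_Qe^{-L^2/C_Q},
\end{equation}
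for all smooth $\phi$ supported in $\overline Q$ and all $L>0$.

\begin{lem}\label{lem-split}
Let $0\ne\phi\in\bK$ vanish on $[0,t_1]\times\overline\cO$, and let $t_0<t_1$. Then $Z=Z'+g\phi$, where $g$ is a real Gaussian variable that is independent of $\sF_{t_0}\vee\sigma(Z')$ and has density at most $\|\phi\|_{\bK}$.
\end{lem}

\begin{proof}
Let $\zeta$ represent $\phi$, and put $g=\zeta/\|\phi\|_{\bK}^2$ and $Z'=Z-g\phi$. Then $g$ has variance $\|\phi\|_{\bK}^{-2}$ and $E[gZ'(t,x)]=0$ for all $(t,x)$. Hence $g$ is independent of $\sG\vee\sigma(Z')$. Since $Z'=Z$ up to time $t_1$, the completion of this $\sigma$-algebra contains $\sF_{t_0}$.
\end{proof}

We call $F$ genuinely nonlinear if it satisfies the next assumption.

\medskip
$(\cA2)$ The map $F:\bR^m\to\bR^m$ is smooth. For every $u\in\bR^m$ and every $h\ne0$, there is $j\ge1$ with $D^j(\partial_hF)(u)\ne0$.
\medskip

For $m=1$, this says that $F''$ has no zero of infinite order. Set
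\[
N_k(u,v)=\sum_{j=1}^k|D^jF(u)-D^jF(v)|.
\]

\begin{lem}\label{lem-type}
Let $(\cA2)$ hold.
\begin{enumerate}[label=(\roman*)]
\item For every $R$ there are $k\ge1$ and $\delta>0$ such that $N_k(u,v)\ge\delta|u-v|$ whenever $|u|,|v|\le R$ and $|u-v|\le\delta$.
\item If $F$ is a polynomial of degree $k$, there is $C$ such that $N_k(u,v)\ge R^{-C}|u-v|$ whenever $R\ge2$ and $|u|,|v|\le R$.
\end{enumerate}
\end{lem}

The proof is in the appendix.

\subsection{Definition of solutions}

\begin{defn}
An \emph{adapted field} is a random continuous map $X:(0,\infty)\times D\to\bR^m$ such that each $X(t,x)$ is $\sF_t$-measurable. For a given $\omega$, it \emph{solves}
\begin{equation}\label{local}
(\partial_t-\Delta)(X-Z)=F(X)
\end{equation}
in an open set if this identity holds there in the sense of distributions.
\end{defn}

\begin{defn}
A pair $(\theta,X)$ of progressively measurable processes is \emph{admissible} for $\xi$ on $[0,T]$ if, almost surely, $\theta\in L^2((0,T)\times\cO_0)$, the path of $X$ belongs to $C([0,T];L^2(\cO))$ and is continuous on $(0,T]\times D$, and $X$ is a weak solution of \eqref{random} with the initial and boundary values in \eqref{state}.
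\end{defn}

No integrability in $\omega$ is required. We always assume that $(0,\bar X)$ is admissible for $\bar\xi$ on every finite interval. If $F$ is globally Lipschitz, interior parabolic regularity shows that every progressively measurable $\theta$ with square-integrable paths gives an admissible pair. In the negative results, the equation is used only inside $D$, except in Theorem \ref{thm-value}.

\section{A Harnack inequality for differences of solutions}

\subsection{Some auxiliary results}

We use the following standard interior estimate \cite{LSU}. Suppose that $v$ is continuous on $\{|t|<\ell^2,\ |x|<\ell\}$, with $|v|\le a$ and $|(\partial_t-\Delta)v|\le a\ell^{-2}$. Then, on the corresponding set with $\ell/2$ in place of $\ell$,
\begin{equation}\label{interior}
|v(t,x)-v(t',x')|\le Ca\ell^{-1}\big(|t-t'|^{1/2}+|x-x'|\big).
\end{equation}
For $p\in\bR^d$ and $\ell>0$, put
\[
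\Pi_p(s,z)=\exp(p\cdot z+|p|^2s),\qquad \Gamma_\ell=[0,1]\times[-\ell,\ell]^d .
\]
The function $\Pi_p$ solves the heat equation. The next two lemmas are proved in the appendix.

\begin{lem}\label{lem-barrier}
Let $v:\Gamma_\ell\to\bR^m$ be continuous, with $v(0,\cdot)=0$ and $|v|\le b\Pi_p$. Suppose that the distribution $(\partial_s-\Delta)v$ is a function bounded in norm by $|v|+a\Pi_p$. Then
\[
|v|\le C_d\big(a+b\,e^{4|p|-\ell/2}\big)\Pi_p\quad\text{on }\Gamma_{\ell/2}.
\]
\end{lem}

\begin{lem}\label{lem-sublevel}
Let $g$ be a real Gaussian variable with density at most $A$. Let $j\ge1$ and $\Psi\in C^{j+1}(\bR)$, with $|\Psi^{(j+1)}|\le1$. For $\eps,\lambda>0$,
\[
\bP\big(|\Psi(g)|\le\eps,\ |\Psi^{(j)}(g)|\ge2\lambda\big)\le C_j(A+\lambda^{-1})(\eps/\lambda)^{1/j}.
\]
\end{lem}

Fix a cylinder $Q$ and an integer $k\ge1$. For a large integer $\sigma$, set
\begin{equation}\label{scales}
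\kappa=6d+14+6/\alpha,\qquad r=\sigma^{-\kappa},\qquad \rho=\sigma^2,\qquad w=\sigma^{-6}.
\end{equation}
A \emph{cell of level $\sigma$} is a triple $(t_0,x_0,p)$ such that $|p|\le\sigma$ and the map
\[
(s,z)\mapsto(t_0+r^2s,\ x_0+rz)
\]
sends $\Gamma_{2\rho}$ into $Q$. When working in a cell, we write all fields in the variables $(s,z)$. Equation \eqref{local} then reads $(\partial_s-\Delta)(X-Z)=r^2F(X)$.

Given adapted fields $X$ and $\bar X$, put $y=X-\bar X$ and $S=|y(0,0)|$. The cell is called \emph{bad} if all of the following hold:
\begin{enumerate}[label=(\alph*)]
\item both fields solve \eqref{local} in $Q$, and on $\Gamma_{2\rho}$ we have $|\bar X|,|Z|\le\sigma$ and $|\bar X-\bar X(0,0)|\le\sigma^{-4}$;
\item $S>0$, $N_k(X(0,0),\bar X(0,0))\ge S/\sigma$, and $|y-y(0,0)|\le\sigma^{-4}S$ on $[0,4w^2]\times\{|z|\le2w\}$;
\item $|y|\le4S\Pi_p$ on $\Gamma_{2\rho}$, and $|y(1,-2p)|\le e^{-\sigma}S\,\Pi_p(1,-2p)$.
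\end{enumerate}
The last inequality is the cancellation mentioned in the introduction.

\begin{prop}\label{prop-cell}
Let $(\cA1)$ hold. There is $\sigma_0$, depending only on $d,m,k,\alpha$ and the constants in \eqref{noise}, with the following property. If $\sigma\ge\sigma_0$ and $\|F\|_{C^{k+2}}\le\sigma$, then for any adapted fields $X,\bar X$, each fixed cell of level $\sigma$ is bad with probability at most $e^{-\sigma/(2k)}$.
\end{prop}

\begin{proof}
The constants $c,C>0$ below have the same dependence as $\sigma_0$, and $\sigma$ is taken large. Let $\cB$ be the event that the cell is bad. It is contained in the $\sF_{t_0}$-measurable event
\[
\cB_0=\big\{S>0,\ |y(0,z)|\le4Se^{p\cdot z}\text{ for all }z\in[-2\rho,2\rho]^d\big\}.
\]

\textbf{Step 1.} We introduce a model of the two solutions that depends only on their values at time $t_0$ and on the noise. Let $P_s$ be the heat semigroup on $\bR^d$, and put $\cG f(s)=\int_0^sP_{s-s'}f(s')\,ds'$. On $[0,1]\times\bR^d$ we have $\cG1\le1$ and $\cG\Pi_p\le\Pi_p$. Iteration therefore shows that, for bounded $f\ge0$,
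\begin{equation}\label{iterate}
f\le a\Pi_p+\tfrac12\cG f\quad\Longrightarrow\quad f\le2a\Pi_p .
\end{equation}

Let $\chi:\bR^d\to[0,1]$ be continuous, equal to $1$ on $[-\rho,\rho]^d$ and to $0$ outside $[-2\rho,2\rho]^d$. For $\zeta\in C(\Gamma_{2\rho};\bR^m)$, let $U=U[\zeta]$ be the bounded continuous solution on $[0,1]\times\bR^d$ of
\[
U(s)=\chi\zeta(s)+P_s\big[\chi(X-Z)(0)\big]+r^2\cG F(U)(s).
\]
It exists and is unique, and depends continuously on the data, because $r^2\sigma\le1/2$. Define $\bar U[\zeta]$ in the same way from $\bar X$. The difference $Y=U-\bar U$ satisfies
\begin{equation}\label{eqY}
Y(s)=P_s[\chi y(0)]+r^2\cG\big(F(U)-F(\bar U)\big)(s).
\end{equation}
On $\cB_0$, \eqref{iterate} gives $|Y[\zeta]|\le8S\Pi_p$ for every $\zeta$. On this event we define
\[
\Phi(\zeta)=\frac{Y[\zeta](1,-2p)}{S\,\Pi_p(1,-2p)}\in\bR^m .
\]
The random map $\Phi$ is $\sF_{t_0}$-measurable.

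\textbf{Step 2.} We show that on $\cB$ the model with $\zeta=Z$ is very close to the true solutions. On $\Gamma_\rho$, the function $\bar X-\bar U$ vanishes at $s=0$ and is bounded by $5\sigma$. It also satisfies $|(\partial_s-\Delta)(\bar X-\bar U)|\le|\bar X-\bar U|$. Lemma \ref{lem-barrier} with $p=0$ gives
\begin{equation}\label{close1}
|\bar X-\bar U|\le C\sigma e^{-\rho/2}\quad\text{on }\Gamma_{\rho/2}.
\end{equation}
On $\Gamma_{\rho/2}$, the function $y-Y$ vanishes at $s=0$ and is bounded by $12S\Pi_p$. Moreover,
\begin{align*}
|(\partial_s-\Delta)(y-Y)|&=r^2\big|F(\bar X+y)-F(\bar X)-F(\bar U+Y)+F(\bar U)\big|\\
&\le r^2\sigma\big(|y-Y|+|y|\,|\bar X-\bar U|\big)\\
&\le|y-Y|+C\sigma e^{-\rho/2}S\Pi_p .
\end{align*}
Since $|p|\le\sigma$ and $\rho=\sigma^2$, a second application of Lemma \ref{lem-barrier} yields
\begin{equation}\label{close2}
|y-Y|\le C\sigma e^{4\sigma-\sigma^2/4}S\Pi_p\le e^{-\sigma}S\Pi_p\quad\text{on }\Gamma_{\rho/4}.
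\end{equation}
The point $(1,-2p)$ lies in $\Gamma_{\rho/4}$. By (c),
\begin{equation}\label{small}
|\Phi(Z)|\le2e^{-\sigma}\quad\text{on }\cB .
\end{equation}

\textbf{Step 3.} We differentiate the model in one direction of the noise. By parabolic rescaling of a fixed function, choose a smooth $\phi$ with values in $[0,1]$, supported in $[w^2,4w^2]\times\{|z|\le2w\}$ and equal to $1$ on $[2w^2,3w^2]\times\{|z|\le w\}$. Let $h\in\bR^m$ be a unit vector. By the implicit function theorem, $b\mapsto U[\zeta+b\phi h]$ is of class $C^{k+1}$ in the supremum norm, and so is $b\mapsto\bar U[\zeta+b\phi h]$. We denote derivatives in $b$ by superscripts.

The chain rule reads
\[
\partial_b^jF(U)=\sum_\pi D^{|\pi|}F(U)\big[U^{(|J|)}:J\in\pi\big],
\]
where $\pi$ runs over the partitions of $\{1,\dots,j\}$. Differentiating the equation for $U$ and using induction, we obtain
\[
|U^{(1)}-\phi h|\le Cr^2\sigma,\qquad |U^{(j)}|\le Cr^2\sigma\quad(2\le j\le k+1).
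\]
The same bounds hold for $\bar U$.

Put $B_j=D^jF(U)-D^jF(\bar U)$, so that $|B_j|\le\sigma|Y|$ for $j\le k+1$. Subtract the chain rules for $U$ and $\bar U$. The terms in which an argument of the multilinear map is differenced are bounded by $C\sigma\Sigma$, where $\Sigma=\sum_{i=1}^{k+1}|Y^{(i)}|$. In the remaining terms, every partition except the finest contributes a factor of size $Cr^2\sigma$. Thus, for $1\le j\le k+1$,
\[
\big|\partial_b^j\big(F(U)-F(\bar U)\big)-\phi^jB_j[h,\dots,h]\big|\le Cr^2\sigma^2|Y|+C\sigma\Sigma .
\]
By \eqref{eqY}, it follows that $\Sigma\le Cr^2\sigma\,\cG(|Y|+\Sigma)$. On $\cB_0$, \eqref{iterate} then gives $\Sigma\le Cr^2\sigma S\Pi_p$. Hence on $\cB_0$, for all $\zeta$, $b$ and $1\le j\le k+1$,
\begin{gather}
|\partial_b^j\Phi(\zeta+b\phi h)|\le1,\label{upper}\\
\big|Y^{(j)}-r^2\cG\big(\phi^jB_j[h,\dots,h]\big)\big|\le Cr^4\sigma^2S\Pi_p .\label{expand}
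\end{gather}

\textbf{Step 4.} We show that on $\cB$ one of these derivatives is not too small. Symmetric $j$-linear maps form a finite-dimensional space and are determined by their diagonal values. So there is a fixed finite set $\cV$ of unit vectors such that
\[
|B|\le C\max_{h\in\cV}|B[h,\dots,h]|
\]
for every such map $B$ with $j\le k$. By (b), there are $j\le k$ and $h\in\cV$ for which $B=D^jF(X(0,0))-D^jF(\bar X(0,0))$ satisfies
\[
|B[h,\dots,h]|\ge cS/\sigma .
\]

Take $\zeta=Z$ and $b=0$. On the support of $\phi$ we have $\Pi_p\le2$. There, (a), (b), \eqref{close1} and \eqref{close2} give
\[
|B_j-B|\le\sigma\big(|Y-y(0,0)|+S\,|\bar U-\bar X(0,0)|\big)\le C\sigma^{-3}S .
\]
The value $\cG f(1,-2p)/\Pi_p(1,-2p)$ is the integral of $f$ against the kernel
\[
\big(4\pi(1-s)\big)^{-d/2}\exp\Big(|p|^2-\frac{|2p+z|^2}{4(1-s)}\Big).
\]
On the support of $\phi$ this kernel lies between $c$ and $C$, because $|p|w\le1$. Since $\iint\phi^j\ge cw^{d+2}$, estimate \eqref{expand} gives
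\[
\big|\partial_b^j\Phi(Z+b\phi h)|_{b=0}\big|\ge c\,r^2w^{d+2}\sigma^{-1}-Cr^4\sigma^2 .
\]
Now $w^{d+2}\sigma^{-1}=\sigma^{-6d-13}\ge\sigma r$ by \eqref{scales}. Thus, on $\cB$, there are $j\le k$, $h\in\cV$ and a component $l\le m$ such that
\begin{equation}\label{lower}
\big|\partial_b^j\Phi_l(Z+b\phi h)|_{b=0}\big|\ge2r^3 .
\end{equation}

\textbf{Step 5.} Fix a deterministic triple $(j,h,l)$. In the original variables, $\phi h$ is a test function supported in $Q$ that vanishes up to time $t_0+r^2w^2$. Its $C^\nu$ norm is at most $C(rw)^{-2\nu}$. By \eqref{noise} and Lemma \ref{lem-split}, we can write $Z=Z'+g\phi h$, where $g$ has density at most $\sigma^C$ and is independent of $\sF_{t_0}\vee\sigma(Z')$.

Condition on this $\sigma$-algebra. On $\cB_0$, the function $\Psi(b)=\Phi_l(Z'+b\phi h)$ is then fixed, and $|\Psi^{(j+1)}|\le1$ by \eqref{upper}. Conditions \eqref{small} and \eqref{lower} imply
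\[
|\Psi(g)|\le2e^{-\sigma},\qquad|\Psi^{(j)}(g)|\ge2r^3 .
\]
By Lemma \ref{lem-sublevel}, this has conditional probability at most $\sigma^Ce^{-\sigma/k}$. Summing over the finitely many triples $(j,h,l)$ gives $\bP(\cB)\le e^{-\sigma/(2k)}$ for large $\sigma$.
\end{proof}

\subsection{The Harnack inequality}

In this subsection, $Q$ is a cylinder and $K\subset Q$ is compact. The set $Q^+\subset Q$ is open and contains a point $(t^+,x^+)$ with $t^+>t$ for all $(t,x)\in K$.

\begin{thm}\label{thm-harnack}
Let $(\cA1)$ hold and let $k\ge1$. There is a constant $C$ with the following property. Let $L\ge C$ and $\|F\|_{C^{k+2}}\le L$, and let $X,\bar X$ be adapted fields. Denote by $\cE_L$ the event that both fields solve \eqref{local} in $Q$ and that
\[
|\bar X|\le L,\qquad N_k(X,\bar X)\ge L^{-1}|X-\bar X|\qquad\text{throughout }Q .
\]
Then
\[
\bP\Big(\cE_L\cap\Big\{\max_K|X-\bar X|>\exp(L^C)\,\sup_{Q^+}|X-\bar X|\Big\}\Big)\le e^{-L}.
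\]
The constant $C$ depends only on $d,m,k,\alpha$, the constants in \eqref{noise}, and the triple $(Q,K,Q^+)$ up to time translation.
\end{thm}

\begin{proof}
\textbf{Step 1.} Call a cell of level $\sigma$ a \emph{grid cell} if $(t_0,x_0)\in r^3\bZ^{1+d}$ and $p\in r\bZ^d$. There are at most $\sigma^C$ of them. Let $\Omega_L$ be the event that $\|Z\|_{C^\alpha(\overline Q)}\le L$ and that no grid cell of level $\sigma\ge L^2$ is bad. By \eqref{noise} and Proposition \ref{prop-cell}, for large $L$,
\[
\bP(\Omega\setminus\Omega_L)\le C_Qe^{-L^2/C_Q}+\sum_{\sigma\ge L^2}\sigma^Ce^{-\sigma/(2k)}\le e^{-L}.
\]
The rest of the proof is deterministic. We fix $\omega\in\cE_L\cap\Omega_L$ and write $y=X-\bar X$.

\textbf{Step 2.} We construct a test function. Write $Q=I\times D'$. Given $(t^-,x^-)\in K$, choose $a\in I$ with $a<t^-$, and a smooth curve $\mathbf x:\bR\to D'$ with $\mathbf x(t^\pm)=x^\pm$. For small $\ell\in(0,1]$, the tube
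\[
\cT=\{(t,x):a<t<t^++\ell,\ |x-\mathbf x(t)|<\ell\}
\]
satisfies $\overline\cT\subset Q$ and $\overline\cT\cap\{t\ge t^+\}\subset Q^+$. The set $K$ is a finite union of compact sets, each contained in such a tube. We may therefore assume $K\subset\cT$.

Put $M=L^{2(\kappa+1)}$ and define
\[
\psi=\ell^2-|x-\mathbf x(t)|^2,\qquad
\varphi=\frac M\psi+\frac{M^2}{t-a},\qquad
\mu=\frac M{\psi^2}+\frac M{t-a}.
\]
Then $\mu\ge M$. For large $L$, we have on $\cT$
\begin{equation}\label{HJ}
|\nabla\varphi|\le2\mu,\qquad|\partial_t\varphi|\le2\mu^2,\qquad|\nabla\varphi|^2-\partial_t\varphi\ge c\mu^2 .
\end{equation}
To see this, note that $|\nabla\varphi|=2M|x-\mathbf x(t)|\psi^{-2}$ and $-\partial_t\varphi=M^2(t-a)^{-2}+O(\mu)$. If $|x-\mathbf x(t)|\ge\ell/2$, then $|\nabla\varphi|\ge\ell M\psi^{-2}$. Otherwise $\psi\ge3\ell^2/4$, and so $M\psi^{-2}\le CM(t-a)^{-1}$.

The function $e^{-\varphi}|y|$ extends continuously by zero to the bottom and the lateral boundary of $\cT$. If it vanishes identically, there is nothing to prove. Otherwise it attains a positive maximum over $\overline\cT$ at a point $(t_*,x_*)$. If $t_*\ge t^+$, then
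\[
\max_K|y|\le\exp\big(\max_K\varphi\big)\sup_{Q^+}|y|\le e^{CM^2}\sup_{Q^+}|y|,
\]
which is the required inequality. It remains to exclude $t_*<t^+$.

\textbf{Step 3.} Suppose that $t_*<t^+$. We find a bad grid cell of level at least $L^2$. A subscript $*$ denotes evaluation at $(t_*,x_*)$, and $o(1)$ refers to $\sigma\to\infty$, uniformly in all other choices. Take
\[
\sigma=\big\lceil(4\mu_*)^{1/(\kappa+1)}\big\rceil\ge L^2,\qquad\text{so that}\qquad\sigma/5\le r\mu_*\le\sigma/4 .
\]
Let $(t_0,x_0)$ be a point of $r^3\bZ^{1+d}$ nearest to $(t_*,x_*)$. Let $p$ be a point of $r\bZ^d$ nearest to $r(\nabla\varphi)_*$, and put $q=r^2(\partial_t\varphi)_*$. By \eqref{HJ},
\begin{equation}\label{pq}
|p|\le\sigma,\qquad|q|\le\sigma^2,\qquad|p|^2-q\ge c\sigma^2 .
\end{equation}

In the variables $(s,z)$ of this cell, the maximum point has $|s_*|\le r$ and $|z_*|\le Cr^2$. Consider the box $[-1,1]\times[-2\rho,2\rho]^d$. In the original variables, its diameter is at most $C\sigma^3/\mu_*$ and its duration is at most $\sigma^2/\mu_*^2$. We also have
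\[
\psi_*\ge\mu_*^{-1/2},\qquad t_*-a\ge\mu_*^{-1},\qquad\mu_*\ge\sigma^{21}/5 .
\]
Hence the box lies in $\cT$, and $\psi$ and $t-a$ vary in it by factors $1+o(1)$.

On the box, the space-time Hessian of $M/\psi$ is bounded by $C\mu_*^{3/2}$, and the second derivative of $M^2/(t-a)$ by $C\mu_*^3$. The remainder in the first-order Taylor formula for $\varphi$ is therefore at most
\[
C\sigma^6\mu_*^{-1/2}+C\sigma^4\mu_*^{-1}=o(1).
\]
The errors from rounding to the grids are $O(r\sigma^2)$. Thus $\varphi-\varphi_*=p\cdot z+qs+o(1)$, and maximality gives
\begin{equation}\label{touch}
|y(s,z)|\le2|y_*|\,e^{p\cdot z+qs}\quad\text{on }[-1,1]\times[-2\rho,2\rho]^d .
\end{equation}

In particular, $|y|\le C|y_*|$ for $|s|<\sigma^{-2}$ and $|z|<\sigma^{-1}$. Also $|(\partial_s-\Delta)y|\le r^2L|y|$. So \eqref{interior} gives
\[
|y(s,z)-y(0,0)|\le C\sigma|y_*|\big(|s|^{1/2}+|z|\big)\quad\text{for }|s|^{1/2},|z|<\tfrac1{2\sigma}.
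\]
At $(s_*,z_*)$, this shows that $S=|y(0,0)|\ge|y_*|/2>0$. On $[0,4w^2]\times\{|z|\le2w\}$, it gives $|y-y(0,0)|\le C\sigma^{-5}S$. Together with the definition of $\cE_L$, this proves (b).

By \eqref{pq} and \eqref{touch}, we have $|y|\le4S\,e^{-c\sigma^2s}\,\Pi_p$ on $\Gamma_{2\rho}$. This proves (c).

Finally, in the original variables, $|\bar X-Z|\le2L$ and $|(\partial_t-\Delta)(\bar X-Z)|\le L$ in $Q$. By \eqref{interior} and the H\"older bound on $Z$, the oscillation of $\bar X$ on the cell is at most
\[
CL(\rho r)^\alpha\le C\sigma^{1-(\kappa-2)\alpha}\le\sigma^{-4}.
\]
This proves (a). The cell is bad, which contradicts $\omega\in\Omega_L$.
\end{proof}

\begin{cor}\label{cor-poly}
Let $(\cA1)$ and $(\cA2)$ hold, and let $F$ be a polynomial. There is $C$ such that, for all $R\ge C$ and all adapted fields $X,\bar X$ that a.s.\ solve \eqref{local} in $Q$,
\[
\bP\Big(|X|,|\bar X|\le R\text{ in }Q,\ \ \max_K|X-\bar X|>\exp(R^C)\sup_{Q^+}|X-\bar X|\Big)\le e^{-R}.
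\]
The constant depends only on $F$ and on the quantities listed in Theorem \ref{thm-harnack}.
\end{cor}

\begin{proof}
Let $k$ be the degree of $F$. Multiply $F$ by a smooth cutoff equal to $1$ on $\{|u|\le2R\}$, so that the product has $C^{k+2}$ norm at most a fixed power of $R$. By Lemma \ref{lem-type}(ii), Theorem \ref{thm-harnack} applies to the product with $L\ge R$ a fixed power of $R$.
\end{proof}

\begin{rmk}
Moser's Harnack inequality \cite{Mos} requires a nonnegative solution. Here adaptedness and noise take the place of the sign condition, with a supremum over $Q^+$ in place of Moser's infimum. At an interior point where $\varphi$ touches $\log|y|$ from above, the maximum principle gives only the subsolution inequality $\partial_t\varphi\le|\nabla\varphi|^2+\Delta\varphi+L$. Step 3 shows that the noise forbids a large gap in the other direction. This resembles the notion of Barron and Jensen \cite{BJ}, in which contact from one side forces equality in a Hamilton--Jacobi equation.
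\end{rmk}

\section{Failure of controllability}

\subsection{Backward uniqueness without boundary conditions}

\begin{thm}\label{thm-bu}
Let $(\cA1)$ and $(\cA2)$ hold. Let $X$ and $\bar X$ be adapted fields that a.s.\ solve \eqref{local} in $(0,T)\times D$ and in $(0,\infty)\times D$, respectively. Then, almost surely, the following holds for every $t\in(0,T]$: if $X(t,\cdot)=\bar X(t,\cdot)$ on a nonempty open subset of $D$, then $X=\bar X$ on $(0,t]\times D$.
\end{thm}

\begin{proof}
\textbf{Step 1.} We first show that any two adapted fields almost surely have the following property.
\begin{itemize}
\item[(P)] Suppose both solve \eqref{local} in $I\times D'$, where $I$ is an open interval and $D'\subset D$ is open and connected. If they agree near a point $(t_1,x_1)\in I\times D'$, then they agree at every $(t,x)\in I\times D'$ with $t<t_1$.
\end{itemize}

Write $y$ for their difference. For an integer $R$, take $k$ and $\delta=\delta_R$ from Lemma \ref{lem-type}(i), and cut off $F$ outside $\{|u|\le2R\}$. Letting $L\to\infty$ in Theorem \ref{thm-harnack} gives the following almost sure implication. If both fields solve \eqref{local} in $Q$ and are bounded there by $R$, if $|y|\le\delta_R$ in $Q$, and if $y=0$ on $Q^+$, then $y=0$ on $K$. Discard the exceptional null sets for all $R$ and for all $Q,K,Q^+$ that are products of intervals and balls with rational data.

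Let $\mathcal N$ be the interior of the zero set of $y$. In the situation of (P), join $(t,x)$ to $(t_1,x_1)$ by the graph of a continuous curve $\mathbf x:[t,t_1]\to D'$. Suppose that this graph is not contained in $\mathcal N$. Let $t_*<t_1$ be the last time at which it is outside $\mathcal N$. By continuity, $y(t_*,\mathbf x(t_*))=0$.

Hence, for some $R$, there is a rational cylinder $Q\subset I\times D'$ around this point in which both fields are bounded by $R$ and $|y|\le\delta_R$. It contains a rational cylinder $Q^+\subset\mathcal N$ around a later point of the graph. Taking for $K$ a small rational neighborhood of $(t_*,\mathbf x(t_*))$, we find that this point belongs to $\mathcal N$. This contradiction proves (P).

\textbf{Step 2.} Now let $y=X-\bar X$. Fix a rational $a\in(0,T)$ and a rational ball $B$ with $\overline B\subset D$. Define
\[
\tau=\inf\{t\in[a,T]:y(t,\cdot)=0\text{ on }\overline B\},\qquad\inf\emptyset=\infty .
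\]
This is a stopping time, so $X'(t)=\bar X(t)+y(t\wedge\tau\wedge T)$ is an adapted field. On $\{\tau\le T\}$, its restriction to $B$ equals $X$ before $\tau$ and $\bar X$ after $\tau$. Being continuous, it solves \eqref{local} in $(0,\infty)\times B$ on this event. Property (P) for $X'$ and $\bar X$ gives $y=0$ on $(0,\tau]\times B$, almost surely on $\{\tau\le T\}$. This holds simultaneously for all rational $a$ and $B$.

Suppose that $y(t,\cdot)$ vanishes on an open set, and choose a rational ball $B$ whose closure lies in that set. For every rational $a<t$ we have $a\le\tau\le t$. Hence $y=0$ on $(0,t)\times B$. Property (P) for $X$ and $\bar X$ then gives $y=0$ on $(0,t)\times D$, and continuity gives the same at time $t$.
\end{proof}

We can now state the main result. We say that $\xi\ne\bar\xi$ on $D$ if their restrictions differ in $L^2(D)$.

\begin{thm}\label{thm-main}
Let $(\cA1)$ hold and let $T>0$.
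\begin{enumerate}[label=(\roman*)]
\item If $(\cA2)$ holds and $\xi\ne\bar\xi$ on $D$, then every pair $(\theta,X)$ admissible for $\xi$ satisfies
\[
\bP\big(X(t)=\bar X(t)\text{ for some }t\in[0,T]\big)=0 .
\]
\item If $m=1$ and $F$ is real-analytic, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item for every $\xi\in L^2(\cO)$, some admissible pair has $X(T)=\bar X(T)$ almost surely;
\item for some $\xi$ with $\xi\ne\bar\xi$ on $D$, some admissible pair has $X(T)=\bar X(T)$ with positive probability;
\item $F$ is affine.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
(i) Extend $X$ by $X(t)=X(T)$ for $t>T$. The control vanishes in $D$, so Theorem \ref{thm-bu} applies. Outside a null set, an equality $X(t)=\bar X(t)$ with $t>0$ forces $X=\bar X$ on $(0,t]\times D$. Continuity in $L^2$ at time $0$ would then give $\xi=\bar\xi$ on $D$.

(ii) Clearly (a) implies (b). A real-analytic $F$ that is not affine satisfies $(\cA2)$, so (b) implies (c) by part (i). Finally, let $F(u)=c_0+c_1u$. By \cite{FI,LR}, the Dirichlet problem
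\[
\partial_ty=\Delta y+c_1y+1_{\cO_0}\theta,\qquad y(0)=\xi-\bar\xi,
\]
has a deterministic control $\theta\in L^2$ with $y(T)=0$. The pair $(\theta,\bar X+y)$ gives (a).
\end{proof}

\begin{rmk}
The proof of (i) uses nothing about what happens outside $D$. It therefore also applies to adapted boundary controls, and to controls in the diffusion that are supported outside $D$. None of the three hypotheses of noise, nonlinearity and adaptedness can be dropped. The affine case is part (ii), and for a scalar globally Lipschitz $F$ the theorem of \cite{FI} merges the trajectories when the noise is absent or known in advance.
\end{rmk}

\subsection{The value function and the rate of synchronization}

A scalar polynomial is called \emph{dissipative} if it has odd degree at least $3$ and a negative leading coefficient. Such an $F$ satisfies $(\cA2)$. For bounded data and controls, \eqref{random} then has a unique global solution that is bounded on finite time intervals.

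\begin{thm}\label{thm-value}
Let $(\cA1)$ hold, let $m=1$, and let $F$ be a dissipative polynomial. Let $\cU$ be the set of progressively measurable controls with $|\theta|\le M_0$, for a fixed $M_0>0$. If $\xi,\bar\xi\in L^\infty(\cO)$ and $\xi\ne\bar\xi$ on $D$, then the value \eqref{value} satisfies $V(\xi)>0$.
\end{thm}

\begin{proof}
Extend $\theta\in\cU$ by zero after $T$, and put $y=X-\bar X$. All constants below are independent of $\theta$. The maximum principle applied to \eqref{random} gives
\[
|X|,|\bar X|\le C+2\sup_{[0,T+2]\times\cO}|Z|\quad\text{on }[0,T+2]\times\cO .
\]
So there are $R_0$ and an event $\Omega_0$ with $\bP(\Omega_0)\ge3/4$ on which both fields are bounded by $R_0$.

Choose a ball $B$ with $\overline B\subset D$ and $\chi\in C_c^\infty(B)$ with $\langle\xi-\bar\xi,\chi\rangle\ne0$. On $\Omega_0$, the equation gives $|\langle y(t)-y(0),\chi\rangle|\le Ct$. Hence there are $t_1\in(0,T)$ and $c_1>0$ such that
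\[
\max_K|y|\ge c_1\quad\text{on }\Omega_0,\qquad\text{where }K=\{t_1\}\times\operatorname{supp}\chi .
\]

Apply Corollary \ref{cor-poly} with $Q=(t_1/2,T+2)\times B$, $Q^+=(T+1,T+2)\times B$ and a large $R\ge R_0$. It shows that $\sup_{Q^+}|y|\ge c_2>0$ with probability at least $1/2$.

After time $T$, the function $y$ solves the Dirichlet heat equation with a potential bounded above by $\sup F'<\infty$. Therefore $\sup_{Q^+}|y|\le C\|y(T)\|_{L^2(\cO)}$, and $V(\xi)\ge c_2/(2C)$.
\end{proof}

Without noise, $V$ vanishes on a whole $L^\infty$ neighborhood of $\bar\xi$, by local controllability with bounded controls \cite{FCZ,FI}. Our last theorem shows that a long time horizon does not remove the obstruction.

\begin{thm}\label{thm-rate}
Let $(\cA1)$ and $(\cA2)$ hold, and let $F$ be a polynomial. Let $B$ be a ball with $\overline B\subset D$, and put $Q_j=(j,j+3)\times B$ for $j\ge1$. Assume that \eqref{noise} holds for the cylinders $Q_j$ with constants independent of $j$, and that
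\begin{equation}\label{moments}
\sup_{j\ge1}E\Big[\sup_{Q_j}|\bar X|^n\Big]<\infty\quad\text{for every }n\ge1 .
\end{equation}
Then there is $\Lambda_0<\infty$ with the following property. If $\xi\ne\bar\xi$ on $D$ and $(\theta,X)$ is admissible for $\xi$ on every finite interval, then the rate
\[
\Lambda=\liminf_{t\to\infty}\Big(-\frac1t\log\sup_B|X(t)-\bar X(t)|\Big)
\]
satisfies $E[\max(\Lambda,0)]\le\Lambda_0$. In particular, no adapted feedback achieves almost sure convergence to $\bar X$, uniformly on $B$, at an exponential rate greater than $\Lambda_0$.
\end{thm}

\begin{proof}
Let $y=X-\bar X$, let $B'\subset B$ be a closed ball, and put
\[
K_j=[j+1,j+2]\times B',\qquad S_j=\max_{K_j}|y|,\qquad R_j=1+\sup_{Q_j}|\bar X| .
\]
Define $\Lambda_j=\log^+(S_j/S_{j+1})$ on the event that $S_j>0$ and $|y|\le1$ in $Q_j$, and $\Lambda_j=0$ elsewhere. Apply Corollary \ref{cor-poly} to $Q_j$, $K_j$ and the interior of $K_{j+1}$. For $R\ge C$ it gives
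\[
\bP(\Lambda_j>R^C)\le\bP(R_j>R)+e^{-R},
\]
with $C$ independent of $j$, $\xi$ and the pair. By \eqref{moments}, $E\Lambda_j\le\Lambda_0$ for a constant $\Lambda_0$ with the same independence.

By Theorem \ref{thm-bu}, almost surely $S_j>0$ for all $j$. On $\{\Lambda>0\}$, there is a random $j_0$ such that $|y|\le1$ in $Q_j$ for all $j\ge j_0$. Thus
\[
-\log S_J\le-\log S_{j_0}+\sum_{j=1}^J\Lambda_j\qquad(J\ge j_0).
\]
On the same event, $\Lambda\le\liminf_J(-J^{-1}\log S_J)$. Consequently,
\[
\max(\Lambda,0)\le\liminf_{J\to\infty}\frac1J\sum_{j=1}^J\Lambda_j\quad\text{a.s.},
\]
and Fatou's lemma completes the proof.
\end{proof}

The hypotheses of Theorem \ref{thm-rate} hold for the noises of Example \ref{example}, every dissipative polynomial and every bounded $\bar\xi$; see Section \ref{app-ex}. This includes the stochastic Allen--Cahn equation.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem-type}}

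(i) By $(\cA2)$ and compactness, there are $k$ and $c>0$ such that
\[
\sum_{j=1}^k|D^j\partial_hF(u)|\ge c|h|\qquad\text{for }|u|\le R,\ h\in\bR^m .
\]
Taylor's formula gives $N_k(u+h,u)\ge c|h|-C|h|^2$ for $|h|\le1$. This proves (i).

(ii) Fix a norm on the finite-dimensional space of matrix-valued polynomials of degree less than $k$. In this space,
\[
DF(\cdot+h)-DF=T_h(\partial_hDF),\qquad T_h=\sum_{i\ge0}\frac{\partial_h^i}{(i+1)!}.
\]
The operator $T_h$ is unipotent, so $\|T_h^{-1}\|\le C(1+|h|)^C$. By $(\cA2)$, the linear map $h\mapsto\partial_hDF$ is injective, so $\|\partial_hDF\|\ge c|h|$. Finally, the norm of a polynomial is at most $C(1+|u|)^C$ times the sum of the norms of its derivatives of orders $0,\dots,k-1$ at $u$. Together these give
\[
N_k(u+h,u)\ge c(1+|u|+|h|)^{-C}|h|,
\]
which proves (ii). \qed

\subsection{Proof of Lemma \ref{lem-barrier}}

By Kato's inequality, $(\partial_s-\Delta)|v|\le|v|+a\Pi_p$ in the sense of distributions. Let $\mathbf e_i$ be the coordinate vectors, and put
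\[
W=e^s\Big(as\,\Pi_p+b\,e^{2|p|-\ell}\sum_{i=1}^d\big(\Pi_{p+\mathbf e_i}+\Pi_{p-\mathbf e_i}\big)\Big).
\]
Then $(\partial_s-\Delta)W=W+e^sa\Pi_p$. We have
\[
\Pi_{p\pm\mathbf e_i}=\Pi_p\exp\big(\pm(z_i+2p_is)+s\big),
\]
so $W\ge b\Pi_p$ on the lateral boundary of $\Gamma_\ell$. The maximum principle gives $|v|\le W$. On $\Gamma_{\ell/2}$ we have $\Pi_{p\pm\mathbf e_i}\le e^{\ell/2+2|p|+1}\Pi_p$, and the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem-sublevel}}

Divide $\bR$ into intervals of length $\lambda$. If one of them, $I$, contains a point where $|\Psi^{(j)}|\ge2\lambda$, then $|\Psi^{(j)}|\ge\lambda$ throughout $I$. We recall the usual sublevel set argument \cite{CCW} for such an interval.

If $I\cap\{|\Psi|\le\eps\}$ has measure $\ell>0$, it contains $j+1$ points at mutual distances at least $\ell/(2j+2)$. The divided difference of $\Psi$ at these points is at most $C_j\eps\ell^{-j}$ in absolute value. It also equals $\Psi^{(j)}(b)/j!$ for some $b\in I$. Hence $\ell\le C_j(\eps/\lambda)^{1/j}$.

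The density $f$ of $g$ is unimodal, so $\sum_I\sup_If\le3A+\lambda^{-1}$. Summing over the intervals proves the lemma. \qed

\subsection{Verification of Example \ref{example}}\label{app-ex}

The listed nonlinearities are real-analytic, and $\partial_hF$ is nonconstant for each $h\ne0$. So $(\cA2)$ holds. For the noise, it suffices to take $m=1$. We have
\[
Z=\sum_j\lambda_j^{-\gamma/2}z_je_j,\qquad z_j(t)=\int_0^te^{-\lambda_j(t-s)}\,d\beta_j(s).
\]
We use the standard bounds
\[
E|z_j(t)-z_j(t')|^2\le C\min(|t-t'|,\lambda_j^{-1})^{2H},\qquad
\sum_{\lambda_j\le\lambda}\big(e_j^2+\lambda^{-1}|\nabla e_j|^2\big)\le C\lambda^{d/2}.
\]
Since $\gamma+2H>d/2$, summation over dyadic blocks of eigenvalues gives
\[
E|Z(t,x)-Z(t',x')|^2\le C(|t-t'|+|x-x'|)^\eps
\]
on $[0,\infty)\times\overline\cO$, for some $\eps>0$. Kolmogorov's criterion proves $(\cA1)$(i), with H\"older norms whose expectations are bounded uniformly over time intervals of fixed length.

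Let $\phi$ be a test function, and put $f_j(t)=\langle(\partial_t-\Delta)\phi(t),e_j\rangle$. Shifting each $\dot\beta_j$ by $\lambda_j^{\gamma/2}f_j$ shifts $Z$ by $\phi$. Fractional noise has spectral density $c_H|\tau|^{1-2H}$, so
\[
\|\phi\|_{\bK}^2\le C\sum_j\lambda_j^\gamma\int_{\bR}|\widehat{f_j}(\tau)|^2|\tau|^{2H-1}\,d\tau .
\]
The right-hand side is finite, because $2H-1>-1$ and $\widehat{f_j}(\tau)$ decays faster than any power of $\lambda_j$ and $\tau$. It is also invariant under time translations of $\phi$. This proves $(\cA1)$(ii), and shows that the constants in \eqref{noise} are uniform over the cylinders $Q_j$.

Finally, let $F$ be a dissipative polynomial and put $\zeta_j=\sup_{[j-1,j+3]\times\cO}|Z|$. For a large constant $C$, the functions
\[
\pm\big(2\zeta_j+C+C(t-j+1)^{-1/2}\big)
\]
are a supersolution and a subsolution of the equation for $\bar X-Z$ on $(j-1,j+3]$. Hence $\sup_{Q_j}|\bar X|\le2C+3\zeta_j$, which proves \eqref{moments}. \qed

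\begin{thebibliography}{99}

\bibitem{BRT}
{\sc V.~Barbu, A.~R\u{a}\c{s}canu, and G.~Tessitore}, {\em Carleman estimates and controllability of linear stochastic heat equations}, Appl. Math. Optim., 47 (2003), pp.~97--120.

\bibitem{BRS}
{\sc V.~Barbu, S.~S. Rodrigues, and A.~Shirikyan}, {\em Internal exponential stabilization to a nonstationary solution for 3D Navier--Stokes equations}, SIAM J. Control Optim., 49 (2011), pp.~1454--1478.

\bibitem{BJ}
{\sc E.~N. Barron and R.~Jensen}, {\em Semicontinuous viscosity solutions for Hamilton--Jacobi equations with convex Hamiltonians}, Comm. Partial Differential Equations, 15 (1990), pp.~1713--1742.

\bibitem{Bog}
{\sc V.~I. Bogachev}, {\em Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{CCW}
{\sc A.~Carbery, M.~Christ, and J.~Wright}, {\em Multidimensional van der Corput and sublevel set estimates}, J. Amer. Math. Soc., 12 (1999), pp.~981--1015.

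\bibitem{FCZ}
{\sc E.~Fern\'andez-Cara and E.~Zuazua}, {\em Null and approximate controllability for weakly blowing up semilinear heat equations}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 17 (2000), pp.~583--616.

\bibitem{FI}
{\sc A.~V. Fursikov and O.~Yu. Imanuvilov}, {\em Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{HPRY}
{\sc M.~Hairer, S.~Punshon-Smith, T.~Rosati, and J.~Yoo}, {\em Lower bounds on the top Lyapunov exponent for linear PDEs driven by the 2D stochastic Navier--Stokes equations}, arXiv preprint, 2024.

\bibitem{HR}
{\sc M.~Hairer and T.~Rosati}, {\em Spectral gap for projective processes of linear SPDEs}, arXiv preprint, 2023.

\bibitem{HLP}
{\sc V.~Hern\'andez-Santamar\'ia, K.~Le~Balc'h, and L.~Peralta}, {\em Global null-controllability for stochastic semilinear parabolic equations}, arXiv:2010.08854, 2020.

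\bibitem{HP}
{\sc V.~Hern\'andez-Santamar\'ia and L.~Peralta}, {\em Controllability of the stochastic heat equation with spatially dependent or nonlinear noise}, arXiv:2612.04791, 2026.

\bibitem{HL}
{\sc F.~Huang and Z.~Liu}, {\em A counterexample to single-control null controllability of stochastic heat equations}, arXiv:2611.34337, 2026.

\bibitem{LSU}
{\sc O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva}, {\em Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{LR}
{\sc G.~Lebeau and L.~Robbiano}, {\em Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations, 20 (1995), pp.~335--356.

\bibitem{Lu}
{\sc Q.~L\"u}, {\em Some results on the controllability of forward stochastic heat equations with control on the drift}, J. Funct. Anal.,260 (2011), pp.~832--851.

\bibitem{LW}
{\sc Q.~L\"u and Y.~Wang}, {\em Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient}, arXiv:2609.28937, 2026.

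\bibitem{LZ}
{\sc Q.~L\"u and X.~Zhang}, {\em A concise introduction to control theory for stochastic partial differential equations}, arXiv:2101.10678, 2021.

\bibitem{Mos}
{\sc J.~Moser}, {\em A Harnack inequality for parabolic differential equations}, Comm. Pure Appl. Math., 17 (1964), pp.~101--134.

\bibitem{QY}
{\sc J.~Qiu and Y.~Yang}, {\em Optimal control of infinite-dimensional differential systems with randomness and path-dependence and stochastic path-dependent Hamilton--Jacobi equations}, arXiv preprint, 2023.

\bibitem{TZ}
{\sc S.~Tang and X.~Zhang}, {\em Null controllability for forward and backward stochastic parabolic equations}, SIAM J. Control Optim., 48 (2009), pp.~2191--2216.

\end{thebibliography}

\end{document}
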